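# One, Two, or Three Coders: Sharp Limits of Inference from Noisy Annotations of High-Dimensional Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate Representation Inference (Nakamura, 2025) corrects non-differential annotation errors using two coders per text and a consistently estimated outcome model. I determine how far both requirements can be relaxed when texts are $d$-dimensional Gaussian embeddings and the true label cuts an unknown linear index into $K$ ordered categories. The group means of the true label can be estimated uniformly consistently if and only if the number $m$ of annotated texts satisfies $m\gg d^{K/(K+1)}$ with one coder, $m\gg\sqrt d$ with two, and $m\to\infty$ with three. All three thresholds are far below the order $d$ needed to train a useful classifier. For the difference between two groups, two coders give the rate $m^{-1/2}$ in every dimension, whereas the rate with one coder can be as slow as $m^{-1/(2K+2)}$. I construct confidence intervals with finite-sample coverage that adapt to the size of this difference, and prove matching lower bounds whenever $m$ is at most a fixed fraction of $d$. The lower bounds follow from a comparison inequality for Gaussian single-index models whose links share their first Hermite moments.

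## 1 Introduction

Statistical analyses of texts depend on human annotations, and human coders make mistakes. Nakamura (2025) addresses this problem within Surrogate Representation Inference (SRI). In that framework, the true label is a deterministic function of the text, and the errors of two coders depend only on the true label. The error rates are recovered from the association between the annotations and a binary predictor. The resulting estimator is asymptotically normal if these rates and the other nuisance functions, including an outcome model for the label, are estimated fast enough.

This leaves open what the second coder is for. A deterministic label is identified from one coder, because it is that coder's most likely response to the text. On the other hand, two coders and a predictor reveal little about the error rates when the predictor is nearly unrelated to the label. In both cases the missing information has to come from the texts, and its cost depends on their dimension.

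In this paper, I find that cost in a version of the Gaussian model used in the SRI simulations. Let $m$ be the number of annotated texts, $d$ the embedding dimension, and $K$ the number of categories. When $m$ is at most a fixed fraction of $d$, the answer for a group mean is as follows.

| Coders per text | Minimax error | Uniform consistency is possible if and only if |
|---|---|---|
| One | $\min\{1,\sqrt{d^K/m^{K+1}}\}$ | $m/d^{K/(K+1)}\to\infty$ |
| Two | $\min\{1,\sqrt d/m\}$ | $m/\sqrt d\to\infty$ |
| Three or more | $1/\sqrt m$ | $m\to\infty$ |

Thus, neither a second coder nor a consistent outcome model is necessary. However, no method with two coders attains the parametric rate for a group mean uniformly until $m$ is of order $d$.

The difference between groups behaves differently. Two coders always suffice for the parametric rate, even where neither mean can be estimated consistently. With one coder, the minimax rate passes through four regimes as $m$ grows.

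Section 2 describes a motivating example. Section 3 gives the model and the proposed intervals, and Section 4 gives the lower bounds. Section 5 derives the consequences for the choice of the number of coders, and Section 6 concludes. The longer proofs are in the Appendix.

**Related Literature.** Identification from three conditionally independent measurements, or from two measurements and two populations, is classical (Kruskal, 1977; Hui and Walter, 1980; Allman, Matias and Rhodes, 2009). The second design is known to deteriorate when the populations have similar prevalences (Gustafson, 2005). Among recent contributions, Egami and Shin (2026) develop debiased inference with three or more measurements whose error rates may vary across texts. Hanada and Futami (2026) obtain parametric rates with two coders, given a fixed score that separates the classes. Here no such score is given, and there are too few annotations to learn one.

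With one coder, error rates can be identified from the shape of a parametric regression (Hausman, Abrevaya and Scott-Morton, 1998), from inputs whose label is certain (Liu and Tao, 2016), or from the labels of nearest neighbors (Zhu, Song and Liu, 2021). These results do not give the optimal dependence on dimension.

The closest statistical work estimates features of a regression that cannot itself be learned. Dicker (2014) and Kong and Valiant (2018) estimate signal strength from order $\sqrt d$ observations, and my two-coder threshold has the same origin. The classification results of Kong and Valiant assume a known link and balanced classes, whereas here the link and the class proportions are the unknowns. Sawaya, Uematsu and Imaizumi (2024) estimate an unknown link when the sample size is proportional to the dimension. Fan, Shen, Wang and Wu (2026) obtain sublinear sample complexity by moment methods for the prior in a linear regression.

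Finally, the first unmatched moment is known to govern sample complexity in weak-signal models with independent observations (Bandeira, Niles-Weed and Rigollet, 2020; Balanov, Bendory and Edidin, 2026). I need a version in which all observations share one hidden direction. Its proof uses the cavity method (Talagrand, 2011) and a decomposition due to Bauerschmidt and Bodineau (2019).

**Contribution of this paper.** First, I give what are, to my knowledge, the first matching upper and lower bounds for this problem in terms of the number of coders, the number of categories, the dimension, and the size of the group difference. Second, I attain them with one procedure that needs neither a relevant predictor nor convergence of a nuisance estimator. Third, I prove a comparison inequality that holds up to sample sizes proportional to $d$. Comparison with pure noise, the usual route to a lower bound, stops at $\sqrt d$.

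## 2 Motivating Example: Tone of Congressional Speeches

Nakamura (2025) reanalyzes the immigration speeches collected by Card et al. (2022). Tone has three ordered categories, the predictor is the speaker's party, and agreement between coders is modest. Consider a researcher who plans a similar study with a smaller annotation budget, using a language model representation with several thousand coordinates.

The SRI error correction diagonalizes a matrix whose eigenvalues are the probabilities of belonging to a party given each tone. If the parties use the same tones, these eigenvalues coincide, and the eigenvectors no longer determine the error rates. This is the natural null hypothesis of the study, so a confidence interval should remain valid near it.

The researcher could use the texts in place of party, but the budget may be too small to train a classifier. The results below show that the texts are still useful. With $K=3$ and $d=4096$, the relevant scales are $d^{3/4}=512$ annotated texts for one coder and $d^{1/2}=64$ for two. These figures describe orders of growth and omit constants.

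## 3 The Proposed Methodology

### 3.1 Assumptions, quantities of interest, and identification

Fix $K\ge2$ and the number of coders $J\ge1$. The data are $m$ independent copies of $(T,Y,\tilde L)$. Here $T$ is the predictor, $Y\in\mathbb R^d$ is the text, and $\tilde L\in\Omega=\{0,\dots,K-1\}^J$ collects the annotations.

**Assumption 1 (Gaussian Texts).** $T\sim\mathrm{Bernoulli}(1/2)$ and $Y\mid T\sim N(Te_1,I_d)$, where $e_1$ is the first basis vector.

The law of $(T,Y)$ is therefore known, as it would be with an unlimited unannotated corpus. Adding unannotated units changes none of the results.

**Assumption 2 (Ordered Coding Rule).** For an unknown unit vector $v$ and unknown thresholds $\tau_1<\dots<\tau_{K-1}$, the true label is
$$L=\sum_{c=1}^{K-1}\mathbf 1\{v^\top Y>\tau_c\}.$$

**Assumption 3 (Non-Differential Errors).** Given $(T,Y)$, the annotations are independent, and $\mathbb P(\tilde L^{(j)}=l\mid T,Y)=A^{(j)}_{l,L}$. Each unknown matrix $A^{(j)}$ has all diagonal entries above $1/2$.

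The parameter $\vartheta=(\tau,A^{(1)},\dots,A^{(J)})$ ranges over a known compact set $\mathcal K$ of values allowed by these assumptions. I assume that $\mathcal K$ has nonempty interior relative to the constraint that columns sum to one. Let $\Theta$ be the set of all pairs $(v,\vartheta)$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(K,J,\mathcal K)$.

The simulations of Nakamura (2025) also use shifted Gaussian embeddings, a linear threshold rule and random errors. I allow several categories and normalize the shift to length one, so that the groups' texts overlap. The set $\mathcal K$ may be an arbitrarily small neighborhood of highly accurate coders, in which case that paper's agreement condition also holds. The lower bounds therefore apply to the nonparametric model of its Section 4.

Write $\delta=v^\top e_1$, and let $\Phi$ and $\varphi$ be the standard normal distribution and density. The quantities of interest are
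$$\Psi_t=\mathbb E[L\mid T=t]=\sum_{c=1}^{K-1}\Phi(t\delta-\tau_c),\qquad \Delta=\Psi_1-\Psi_0 .$$
Note that $|\Delta|\asymp|\delta|$. Two elementary observations frame the problem.

**Proposition 1 (Identification with One Coder).** *For any deterministic coding rule and any text distribution, Assumption 3 with $J=1$ identifies $\Psi_t$.*

Indeed, $L$ is the unique $l$ with $\mathbb P(\tilde L^{(1)}=l\mid Y)>1/2$. Using this argument directly requires learning the label, which is expensive.

**Proposition 2 (No Useful Outcome Model).** *Let $m\le d-2$ and fix $\vartheta$. For any predictor $\hat\mu$ trained on the data, there is a $v$ with $\delta=0$ such that, on a new text,*
$$\mathbb E(\hat\mu(Y)-L)^2\ge\Big(1-\frac m{d-1}-\frac1{\sqrt{d-1-m}}\Big)\operatorname{Var}(L).$$

The proof is in Appendix S1. When $m=o(d)$, no learner can therefore meet the outcome-model condition in Theorem 4 of Nakamura (2025) uniformly over $\Theta$.

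### 3.2 Estimation and inference

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\varphi$. Define $M_j\in\mathbb R^\Omega$, which depends only on $\vartheta$, by
$$M_j(\omega)=\mathbb E[\mathbf 1\{\tilde L=\omega\}\mathrm{He}_j(v^\top Y)\mid T=0].$$
For any unit vector $x$, Mehler's formula gives
$$\mathbb E[\mathbf 1\{\tilde L=\omega\}\mathrm{He}_j(x^\top Y)\mid T=0]=(x^\top v)^jM_j(\omega).\tag{1}$$
A direction that is only slightly correlated with $v$ thus reveals an attenuated copy of every moment. This suggests the following procedure.

1. Put $N=\lfloor m/5\rfloor$, and split the first $2N$ units with $T_i=0$ into halves $I_1$ and $I_2$. If $m<250$ or there are too few such units, set $\hat\Theta=\Theta$ and go to Step 5.
2. Compute $h_\omega=N^{-1}\sum_{i\in I_1}\mathbf 1\{\tilde L_i=\omega\}Y_i$. Let $\mathcal X$ consist of $e_1$ and the vectors $h_\omega/|h_\omega|$ with $h_\omega\ne0$.
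3. For $x\in\mathcal X$ and $0\le j\le K+1$, let $\hat M_j(\omega;x)$ be the sample version of the left side of (1) on $I_2$.
4. Put $\varepsilon^2=50\{1+(K^J+1)\sum_{j=0}^{K+1}j!\}/N$. Let $\hat\Theta$ contain all $(v,\vartheta)\in\Theta$ such that, for all $\omega$, $x$ and $j$,
$$|h_\omega^\top v-M_1(\omega)|\le\varepsilon,\qquad |\hat M_j(\omega;x)-(x^\top v)^jM_j(\omega)|\le\varepsilon.\tag{2}$$
5. For each target, report the smallest interval containing its values on $\hat\Theta$, or $\{0\}$ if $\hat\Theta$ is empty.

The constraints and targets involve $v$ through at most $K^J+1$ inner products. Step 5 is therefore an optimization in fixed dimension.

To describe the lengths of the intervals, put $\lambda=\min\{1,m/d\}$ and
$$\kappa_J(s)=\begin{cases}\min\{(s^2+\lambda)^K,\ s^{2K+2}+\lambda\},&J=1,\\ s^2+\lambda,&J=2,\\ 1,&J\ge3,\end{cases}\qquad r_J(s)=\min\Big\{1,\frac1{\sqrt{m\kappa_J(s)}}\Big\}.$$
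The product $m\kappa_J(|\delta|)$ acts as an effective number of annotated texts.

**Theorem 1 (Adaptive Confidence Intervals).** *For all $m$, $d$ and $(v,\vartheta)\in\Theta$, the following holds with probability at least $0.95$. The three intervals contain $\Psi_0$, $\Psi_1$ and $\Delta$, and*
$$\mathrm{length}(\Psi_t)\lesssim r_J(|\delta|),\qquad \mathrm{length}(\Delta)\lesssim m^{-1/2}+|\delta|\,r_J(|\delta|).$$

The proof is in Appendix S2. The rates arise as follows. The best direction in $\mathcal X$ has squared correlation at least of order $\delta^2+\lambda$ with $v$. Recovering $\vartheta$ requires moments up to degree
$$k_J=K\ \ (J=1),\qquad k_J=1\ \ (J=2),\qquad k_J=0\ \ (J\ge3),$$
and each degree multiplies the information by the squared correlation. With one coder, the correlation must also be estimated. This takes either one more degree or a separate estimate of $|M_1|$, which explains the second term in $\kappa_1$.

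## 4 Lower Bounds

### 4.1 Comparing two annotation models

Once $m\gg\sqrt d$, the dependence of the annotations on the texts is easy to detect. A lower bound must then compare two models that both contain a detectable hidden direction.

Let $\Omega$ be any finite set, and let $X$ be a real random variable with $\mathbb EX^4\le\Lambda$. Let $f_0$ and $f_1$ be conditional probability mass functions on $\Omega$ with $f_\theta(\omega\mid x,\xi)\ge\gamma>0$. Suppose that they are constant in $\xi$ on each of the two half-lines $|\xi|>\Lambda(1+|x|)$.

Draw $W\sim N(0,I_D)$ once. For $i=1,\dots,m$, independently draw $X_i\sim X$ and $G_i\sim N(0,I_D)$, and then
$$\omega_i\sim f_\theta(\cdot\mid X_i,\xi_i),\qquad \xi_i=G_i^\top W/\sqrt D .$$
Let $P_\theta$ be the law of $(X_i,G_i,\omega_i)_{i\le m}$. With $\dot f=f_1-f_0$, define
$$\alpha_j(x)=\max_\omega\Big|\int\dot f(\omega\mid x,\xi)\mathrm{He}_j(\xi)\varphi(\xi)\,d\xi\Big|,\qquad \alpha_*(x)=\max_\omega\sup_a\int_a^{a+1}|\dot f(\omega\mid x,\xi)|\,d\xi .$$

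**Theorem 2 (Comparison Inequality).** *Fix an integer $k\ge0$, and put $\ell=m/D+D^{-1/2}$ and*
$$\mathcal E=\mathbb E\Big[(1+X^2)\Big\{\sum_{j<k}\alpha_j(X)^2\ell^j+\alpha_*(X)^2\ell^k\Big\}\Big].$$
*There are $c,C>0$, depending only on $(|\Omega|,\gamma,\Lambda,k)$, such that $\ell\le c$ implies*
$$\mathrm{TV}(P_0,P_1)^2\le C(m\mathcal E+\ell^2).$$

The proof is in Appendix S3. In particular, two links that agree in their Hermite moments of degree below $k$ are asymptotically indistinguishable when $m=o(D^{k/(k+1)})$.

### 4.2 Minimax rates

For a target $\psi$ and $\Theta'\subseteq\Theta$, let $R(\psi;\Theta')$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(|\hat\psi-\psi|\le r)\ge0.95$ throughout $\Theta'$. Define
$$\Theta(s)=\{(v,\vartheta)\in\Theta:s/2\le\delta\le2s\}.$$

**Theorem 3 (Minimax Rates by Size of the Difference).** *There are $c_0,s_0>0$ such that, for $1\le m\le c_0d$, $0\le s\le s_0$ and $t\in\{0,1\}$,*
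$$R(\Psi_t;\Theta(s))\asymp r_J(s),\qquad R(\Delta;\Theta(s))\asymp\min\{s,m^{-1/2}\}+s\,r_J(s).$$

The proof is in Appendix S4. The intervals of Section 3 do not use $s$. They nevertheless match these bounds, except for $\Delta$ when $s<m^{-1/2}$, where an analyst who knows $s$ can simply report zero.

## 5 Application to the Choice of the Number of Coders

Taking the worst case over the group difference gives the following result, proved in Appendix S5.

**Corollary 1 (The Value of Each Coder).** *Let $1\le m\le c_0d$. Then*
$$R(\Psi_t;\Theta)\asymp\min\Big\{1,\sqrt{d^{k_J}/m^{k_J+1}}\Big\}.$$
*For $J\ge2$, $R(\Delta;\Theta)\asymp m^{-1/2}$. For $J=1$,*
$$R(\Delta;\Theta)\asymp m^{-\frac1{2K+2}}\Big(1+\frac{m^2}d\Big)^{-\frac K{2K+2}}+m^{-\frac1{2K}}\Big(1+\frac{m^{K+1}}{d^K}\Big)^{-\frac{K-1}{2K}}.$$

For a binary label and one coder, the last expression reduces to four regimes.

| Annotated texts | Minimax error for $\Delta$ |
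|---|---|
| $m\le d^{1/2}$ | $m^{-1/6}$ |
| $d^{1/2}\le m\le d^{4/7}$ | $d^{1/3}m^{-5/6}$ |
| $d^{4/7}\le m\le d^{2/3}$ | $m^{-1/4}$ |
| $d^{2/3}\le m\le c_0d$ | $d^{1/2}m^{-1}$ |

A fixed budget buys numbers of singly, doubly and triply coded texts that differ only by constant factors, so the corollary also compares these designs at equal cost. When $m=o(d)$, two is the smallest number of coders that gives the parametric rate for the difference, and three is the smallest for the means. Further coders can improve only constants.

## 6 Conclusion

In this paper, I determine how much annotation is needed to correct unknown coder errors when the label cannot be predicted. The two-coder design of SRI is more than identification requires. It is exactly sufficient for a dimension-free rate for the group difference, and one coder short for the group means.

The lower bounds extend to every model containing the one studied here. The upper bounds use its Gaussian texts, known text distribution and linear coding rule, and their constants are conservative. For $m>c_0d$, Theorem 1 gives the rate $m^{-1/2}$ with any number of coders, but I do not claim a matching lower bound. It remains open how the exponents change when the text distribution must be estimated or the coding rule depends on several directions.

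## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Card, D. et al. (2022). Computational analysis of 140 years of US political speeches reveals more positive but increasingly polarized framing of immigration. *PNAS* 119.

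Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.

Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information. *Statistical Science* 20.

Hanada, K. and Futami, F. (2026). Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.

Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* 87.

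Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics* 36.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics* 17.

Liu, T. and Tao, D. (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI* 38.

Nakamura, K. (2025). Surrogate representation inference for text and image annotations. arXiv:2509.12416.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume I. Springer.

Zhu, Z., Song, Y. and Liu, Y. (2021). Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*.

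# Appendix

## S1 Proof of Proposition 2 (No Useful Outcome Model)

Draw $v$ uniformly from the unit sphere of $e_1^\perp$. Let $\Pi$ project onto the span of the last $d-1$ coordinates of the annotated texts, and reveal $\Pi v$ to the learner. The annotations then carry no further information about $v$.

Let $v'$ be a conditionally independent copy of $v$, and let $L'$ be the label it assigns to the new text. The Bayes predictor has variance $\mathbb E\operatorname{Cov}(L,L'\mid v,v')$. By Mehler's formula this is at most $\operatorname{Var}(L)\,\mathbb E|v^\top v'|$.

Now $v^\top v'=|\Pi v|^2+(1-|\Pi v|^2)u^\top u'$, where $u,u'$ are independent uniform unit vectors in dimension $d-1-m$. Hence
$$\mathbb E|v^\top v'|\le\frac m{d-1}+\frac1{\sqrt{d-1-m}}.$$
Some $v$ has risk at least the Bayes risk, which proves the claim. $\square$

## S2 Proof of Theorem 1 (Adaptive Confidence Intervals)

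Put $\tau_0=-\infty$, $\tau_K=\infty$, and $H_{cj}=\int_{\tau_c}^{\tau_{c+1}}\mathrm{He}_j\,\varphi$. Then
$$M_j(\omega)=\sum_{c=0}^{K-1}H_{cj}\prod_{i=1}^JA^{(i)}_{\omega_i,c}.$$
The matrix $H(\tau)=(H_{cj})_{0\le c,j<K}$ satisfies $\mathbf 1^\top H(\tau)=(1,0,\dots,0)$. It is invertible, since a polynomial of degree below $K$ that integrates to zero against $\varphi$ on $K$ disjoint intervals has $K$ roots. Each $A^{(j)}$ is invertible by strict diagonal dominance. By compactness, all these inverses are bounded on $\mathcal K$.

Compactness also bounds away from zero the threshold gaps, the quantities $A^{(j)}_{cc}-1/2$, the probabilities $p_c=H_{c0}$, and the gaps between the class means $\mu_c=H_{c1}/p_c$. Finally, $|M_1|\asymp1$. To see this, note that summing $M_1$ over all coders but the first gives $A^{(1)}H_{\cdot1}$, and $H_{01}=-\varphi(\tau_1)\neq0$.

**Lemma S1 (Stability).** *Let $\vartheta,\vartheta'\in\mathcal K$ have moments $M_j,M_j'$. Suppose that, for some real $\rho$, $|M_j-\rho^jM_j'|\le\eta$ for $0\le j\le j_*$. Then $|\vartheta-\vartheta'|\lesssim\eta$ in each of these cases:*

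* *(a) $J\ge3$ and $j_*=0$;*
* *(b) $J=2$ and $j_*=1$;*
* *(c) $J=1$, $j_*=K$ and $\big||\rho|-1\big|\le\eta$;*
* *(d) $J=1$ and $j_*=K+1$.*

Cases (a) and (b) use the classical diagonalization argument. Cases (c) and (d) adapt Prony's method, in the spirit of Lindsay's (1989) treatment of normal mixtures with unknown variance.

**Proof.** By compactness I may assume that $\eta$ is small. In cases (b)–(d), the condition for $j=1$ gives $|\rho|\asymp1$. Write $A=A^{(1)}$, $A'=A'^{(1)}$ and $Q=A^{-1}A'$. The columns of $Q$ sum to one.

*Case (a).* Let $U_l$ be the matrix of joint probabilities, given $T=0$, of the first two annotations and the event that the third equals $l$. With $U=\sum_lU_l$,
$$U_lU^{-1}=A\operatorname{diag}(A^{(3)}_{l\cdot})A^{-1}.$$
The primed version differs by $O(\eta)$. Multiplying the difference by $A^{-1}$ on the left and $A'$ on the right gives $Q_{ab}(A^{(3)}_{la}-A'^{(3)}_{lb})=O(\eta)$. For $a\ne b$, take $l=a$. The second factor is then bounded away from zero, so $Q=I+O(\eta)$.

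The same argument applies to every coder. The marginal law $Ap$ now gives $|p-p'|\lesssim\eta$, and $\tau_c=\Phi^{-1}(p_0+\dots+p_{c-1})$ gives $|\tau-\tau'|\lesssim\eta$.

*Case (b).* Viewed as matrices, $M_1M_0^{-1}=A\operatorname{diag}(\mu)A^{-1}$. As above, $Q_{ab}(\mu_a-\rho\mu_b')=O(\eta)$. The $\mu_a$ are separated, so each column of $Q$ is within $O(\eta)$ of a basis vector. Thus column $b$ of $A'$ is within $O(\eta)$ of some column $a$ of $A$, and diagonal dominance forces $a=b$. Transposing handles the second coder. The thresholds follow as in (a).

*Cases (c) and (d).* Since $\mathrm{He}_{j+1}\varphi=-\partial(\mathrm{He}_j\varphi)$,
$$M_{j+1}=\sum_{c=1}^{K-1}B_c\,\mathrm{He}_j(\tau_c),\qquad B_c=\varphi(\tau_c)(A_{\cdot c}-A_{\cdot,c-1}).$$
The vectors $B_c$ are linearly independent, uniformly on $\mathcal K$. Let $E_\zeta=\exp(\zeta\partial^2/2)$ act on polynomials, and take $\zeta=1-\rho^2$. Define
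$$\mathcal L(g)=\sum_cB_c\,g(\tau_c),\qquad \mathcal L'(g)=\rho\sum_cB_c'\,(E_\zeta g)(\rho\tau_c').$$
Because $\mathrm{He}_j=E_{-1}x^j$, one has $(E_\zeta\mathrm{He}_j)(\rho y)=\rho^j\mathrm{He}_j(y)$. Hence
$$\mathcal L(\mathrm{He}_j)=M_{j+1},\qquad\mathcal L'(\mathrm{He}_j)=\rho^{j+1}M_{j+1}'.\tag{S1}$$
It follows that any $g$ with degree below $j_*$, bounded coefficients and $\mathcal L'(g)=0$ satisfies $g(\tau_c)=O(\eta)$ for every $c$.

Let $q=\prod_c(x-\tau_c)$ and $\tilde q=\prod_c(x-\rho\tau_c')$. Apply the last observation to $g_1=E_{-\zeta}\tilde q$. The polynomial $g_1-q$ has degree at most $K-2$ and is $O(\eta)$ at $K-1$ separated points. Its coefficients are therefore $O(\eta)$.

In case (d), apply the observation also to
$$g_2=E_{-\zeta}(x\tilde q)=xg_1-\zeta\,\partial g_1 .$$
This gives $\zeta\,\partial g_1(\tau_1)=O(\eta)$. Since $|\partial q(\tau_1)|\gtrsim1$, it follows that $\zeta=O(\eta)$. In case (c), this bound holds by assumption.

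In both cases $\tilde q=q+O(\eta)$. Both polynomials have separated roots, so the sets $\{\tau_c\}$ and $\{\operatorname{sign}(\rho)\tau_c'\}$ agree up to $O(\eta)$.

If $\rho>0$, then $|\tau-\tau'|\lesssim\eta$, and the identity $[M_0,\dots,M_{K-1}]=AH(\tau)$ gives $|A-A'|\lesssim\eta$. If $\rho<0$, reflect the primed thresholds and reverse the columns of $A'$. This multiplies $M_j'$ by $(-1)^j$, so the same argument gives $A_{00}=A'_{0,K-1}+O(\eta)$. That contradicts diagonal dominance. $\square$

**Proof of Theorem 1.** The coverage claim is trivial for $m<250$. For larger $m$, Hoeffding's inequality shows that Step 1 finds enough units with probability at least $0.99$. Condition on such values of the $T_i$.

At the true parameter, the variances in the first part of (2) sum over $\omega$ to at most $1/N$. Given the units in $I_1$, those in the second part sum to at most $j!/N$ for each $(x,j)$. By Chebyshev's inequality, (2) fails with probability at most $0.02$. Also, $\mathbb E\sum_\omega|h_\omega|^2\le1+d/N$. By Markov's inequality, $\max_\omega|h_\omega|\lesssim\lambda^{-1/2}$ except with probability $0.02$.

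Work on the intersection of these events, on which coverage holds. For the lengths, I may assume that $m$ exceeds a large constant. Let $(v,\vartheta)$ be the truth and let $(v',\vartheta')\in\hat\Theta$. For $x\in\mathcal X$ with $a=x^\top v\ne0$, put $\rho=x^\top v'/a$. Then (2) gives
$$|M_j-\rho^jM_j'|\lesssim\varepsilon|a|^{-j},\qquad 0\le j\le K+1.\tag{S2}$$

Choose $\omega$ with $|M_1(\omega)|\gtrsim1$. Then $|h_\omega^\top v|\gtrsim1$, so the direction $h_\omega/|h_\omega|$ has $|a|\gtrsim\sqrt\lambda$. The direction $e_1$ has $a=\delta$. For $J\ge2$, parts (a) and (b) of Lemma S1 give $|\vartheta-\vartheta'|\lesssim r_J(|\delta|)$.

Let $J=1$. Compare the two parameters in the $j=1$ constraint for $h_\omega/|h_\omega|$, multiply by $|h_\omega|$, and use the first part of (2). This yields
$$|M_1(\omega)^2-M_1'(\omega)^2|\lesssim\varepsilon/\sqrt\lambda .$$
If $\varepsilon/\sqrt\lambda$ is small, combining this with (S2) for $j=1$ gives, for either direction,
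$$\big||\rho|-1\big|\lesssim\varepsilon/|a|+\varepsilon/\sqrt\lambda .$$
Apply Lemma S1(c) to both directions and Lemma S1(d) to $e_1$. The result is
$$|\vartheta-\vartheta'|\lesssim\varepsilon\min\{\lambda^{-K/2},\ |\delta|^{-K}+\lambda^{-1/2},\ |\delta|^{-K-1}\}.$$
If $\varepsilon/\sqrt\lambda$ is not small, the first two bounds hold by compactness. Considering separately the cases $s^{2K}\le\lambda$ and $s^{2K}>\lambda$ shows that
$$\kappa_1(s)\lesssim\lambda^K+\min\{s^{2K},\lambda\}+s^{2K+2}.$$
Hence $|\vartheta-\vartheta'|\lesssim r_1(|\delta|)$.

Finally, for every $J$, $|\delta M_1-\delta'M_1'|\lesssim\varepsilon$. Since $M_1$ is Lipschitz in $\vartheta$ and $|M_1'|\gtrsim1$,
$$|\delta-\delta'|\lesssim\varepsilon+|\delta|\,|\vartheta-\vartheta'|.$$
The targets are Lipschitz in $(\delta,\tau)$, and $|\nabla_\tau\Delta|\lesssim|\delta|$. The length bounds follow because $\varepsilon\asymp m^{-1/2}\lesssim r_J$. $\square$

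## S3 Proof of Theorem 2 (Comparison Inequality)

Constants in this section depend only on $(|\Omega|,\gamma,\Lambda,k)$. A law $\pi$ has Poincaré constant $C_P$ if $\operatorname{Var}_\pi F\le C_P\,\mathbb E_\pi|\nabla F|^2$ for all smooth $F$. I use four standard facts.

* A density $e^{-U}$ with $\nabla^2U\succeq aI$ has Poincaré constant $1/a$ (Brascamp and Lieb, 1976).
* Reweighting by a function with values in $[\gamma,1]$ multiplies the constant by at most $1/\gamma$.
* A product law inherits the largest constant of its factors.
* For $n\le D$, the singular values of a $D\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

The first lemma follows the argument of Bauerschmidt and Bodineau (2019).

**Lemma S2.** *If $\|\Sigma^{-1}-I\|\le\gamma/4$ and $\gamma\le g_i\le1$, the density proportional to $e^{-\xi^\top\Sigma^{-1}\xi/2}\prod_ig_i(\xi_i)$ has Poincaré constant $2/\gamma$.*

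**Proof.** Put $B=(1+\gamma/4)I-\Sigma^{-1}$, so that $0\preceq B\preceq(\gamma/2)I$. The law is the $\xi$-marginal of the density proportional to
$$\exp\{-|y|^2/2+y^\top B^{1/2}\xi-(1+\gamma/4)|\xi|^2/2\}\prod_ig_i(\xi_i).$$
Given $y$, this is a product law with Poincaré constant $1/\gamma$. In particular, $\operatorname{Cov}(\xi\mid y)\preceq I/\gamma$. The negative log-density of $y$ has Hessian $I-B^{1/2}\operatorname{Cov}(\xi\mid y)B^{1/2}\succeq I/2$. Moreover,
$$|\nabla_y\mathbb E[F\mid y]|^2=|B^{1/2}\operatorname{Cov}(\xi,F\mid y)|^2\le\tfrac12\operatorname{Var}(F\mid y).$$
Hence $\operatorname{Var}F\le2\,\mathbb E\operatorname{Var}(F\mid y)\le(2/\gamma)\,\mathbb E|\nabla F|^2$. $\square$

The second lemma shows that a perturbation of such a law affects a random projection mainly through the mean and the squared norm.

**Lemma S3.** *Let $z\sim\pi$ on $\mathbb R^n$, where $n\le D$, $\pi$ has Poincaré constant $O(1)$, and $|\mathbb E_\pi z|^2\lesssim D$. Let $b\sim N(0,I_n/D)$, let $S(z)$ be bounded, and let $\psi$ have its first three derivatives bounded by one. Then*
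$$\mathbb E_b\operatorname{Cov}_\pi(\psi(b^\top z),S)^2\lesssim\frac{|\operatorname{Cov}_\pi(z,S)|^2}D+\frac{\operatorname{Cov}_\pi(|z|^2,S)^2+\operatorname{Var}_\pi S}{D^2}.$$

**Proof.** By duality, it suffices to bound $\operatorname{Cov}_\pi(F,S)^2$ for $F(z)=\mathbb E_b[\chi(b)\psi(b^\top z)]$ with $\mathbb E\chi^2=1$. Put $w(z)=\mathbb E_b[\chi(b)\psi''(b^\top z)]$, so that $|w|\le1$. Bessel's inequality for the Hermite polynomials of degrees one and two in $\sqrt D\,b$ gives
$$|\nabla F|\le D^{-1/2},\qquad|\nabla w|\le D^{-1/2},\qquad\|\nabla^2F-wI/D\|_{\mathrm{HS}}^2\le2/D^2 .$$
Let $\bar w=\mathbb E_\pi w$ and $a=\mathbb E_\pi\nabla F-\bar w\,\mathbb E_\pi z/D$. Then $|a|\lesssim D^{-1/2}$. Decompose
$$F=a^\top z+\frac{\bar w|z|^2}{2D}+F_0 .$$
By construction $\mathbb E_\pi\nabla F_0=0$. Applying the Poincaré inequality to $F_0$ and then to its partial derivatives gives
$$\operatorname{Var}_\pi F_0\lesssim\mathbb E_\pi\|\nabla^2F_0\|_{\mathrm{HS}}^2\le\frac{4+2n\operatorname{Var}_\pi w}{D^2}\lesssim D^{-2},$$
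since $\operatorname{Var}_\pi w\lesssim1/D$. Take covariances with $S$ in the decomposition and apply the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 2.** I bound the Fisher information along $f=f_0+\theta\dot f$, uniformly in $\theta\in[0,1]$. A dot denotes differentiation in $\theta$ with the data fixed.

**STEP 1: The predictive distribution.** Let $\langle\cdot\rangle_n$, $\operatorname{Cov}_n$ and $\operatorname{Var}_n$ refer to the posterior of $W$ given the first $n$ units. For $F$ not depending on $\theta$,
$$\partial_\theta\langle F\rangle_n=\operatorname{Cov}_n(F,S_n),\qquad S_n=\sum_{i\le n}(\dot f/f)(\omega_i\mid X_i,\xi_i).$$
Given $W$, the summands are independent, centered and bounded by $1/\gamma$. Thus $\mathbb E\operatorname{Var}_nS_n\le n/\gamma^2$.

Let $\Sigma_n=(G_i^\top G_j/D)_{i,j\le n}$ and $\mathcal G_n=\{\|\Sigma_n^{-1}-I\|\le\gamma/4\}$, with $\mathcal G_0$ the whole space. These events decrease in $n$ by eigenvalue interlacing. For small $\ell$ and $n\le m$, the singular value bound gives $\mathbb P(\mathcal G_n^c)\le2e^{-c'D}$ for some $c'>0$.

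Fix $n<m$ and write $X=X_{n+1}$. Let $z$ and $b$ be the coordinates of $W$ and $G_{n+1}/\sqrt D$ in the Gram–Schmidt basis of $G_1,\dots,G_n$. Let $\sigma$ be the distance of $G_{n+1}/\sqrt D$ from their span. Unconditionally,
$$z\sim N(0,I_n),\qquad b\sim N(0,I_n/D),\qquad D\sigma^2\sim\chi^2_{D-n}.$$
The variables $b,\sigma,X$ are independent of one another, and jointly independent of $W$ and the first $n$ units. On $\mathcal G_{n+1}$, $\sigma^2=1/(\Sigma_{n+1}^{-1})_{n+1,n+1}\in[1/2,2]$.

Under $\langle\cdot\rangle_n$, the component of $W$ orthogonal to the span is still standard Gaussian and independent of $z$. Hence $\xi_{n+1}=h+\sigma Z$, where $h=b^\top z$ and $Z$ is an independent standard normal. For a fixed $\omega$, define
$$\psi_0(h)=\mathbb E_Zf(\omega\mid X,h+\sigma Z),\qquad\psi_1=\psi_0',\qquad\psi_2=h\psi_0'+\sigma^2\psi_0'',$$
and put $p_i=\langle\psi_i(h)\rangle_n$. Then $p_0\ge\gamma$ is the predictive probability that $\omega_{n+1}=\omega$.

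For $\sigma^2\in[1/2,2]$, the functions $\psi_i$ and their first three derivatives are $O(1+|X|)$. This holds because each derivative of $\psi_0$ is bounded and decays at a Gaussian rate beyond $|h|=\Lambda(1+|X|)$.

Define
$$V_n=\mathbb E\Big[\mathbf 1_{\mathcal G_n}\Big\{\frac{|\partial_\theta\langle W\rangle_n|^2}D+\frac{(\partial_\theta\langle|W|^2\rangle_n)^2}{D^2}\Big\}\Big].$$
Replacing $W$ by $z$ does not change $V_n$, and $V_0=0$.

**STEP 2: Sensitivity of one prediction.** I claim that, for $i=0,1,2$,
$$\mathbb E[\mathbf 1_{\mathcal G_{n+1}}(1+X^2)\dot p_i^2]\lesssim\ell^{-i}\mathcal E+V_n+m/D^2.\tag{S3}$$
Write $\dot p_i=\langle\dot\psi_i(h)\rangle_n+\operatorname{Cov}_n(\psi_i(h),S_n)$.

For the first term, let $\Gamma(h,y)=\mathbb E_Z\dot f(\omega\mid X,h+\sqrt yZ)$ for $y\in[1/2,2]$. This function and each of its derivatives are $O(\alpha_*(X))$. Also, $\partial_y\Gamma=\partial_h^2\Gamma/2$ and $|\partial_h^j\Gamma(0,1)|\le\alpha_j(X)$. With $\varrho=|h|+|\sigma^2-1|^{1/2}$, Taylor's theorem at $(0,1)$ gives
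$$|\partial_h^i\Gamma(h,\sigma^2)|\lesssim\sum_{i\le j<k}\alpha_j(X)\varrho^{j-i}+\alpha_*(X)\varrho^{(k-i)_+}.\tag{S4}$$
In detail, for $i<k$ expand to order $k-i-1$. The monomial $h^a(\sigma^2-1)^{a'}$ multiplies an $h$-derivative of order $j=i+a+2a'$. Monomials with $j\ge k$, and the remainder, are absorbed in the last term because $|\sigma^2-1|\le1$.

By the tower property, $\mathbb E\langle\varrho^{2a}\rangle_n$ can be computed under the unconditional law in Step 1, and it is $O(\ell^a)$. Since $\varrho$ is independent of $X$, (S4) and Jensen's inequality bound the contribution of $\partial_h^i\Gamma$ to (S3) by $O(\ell^{-i}\mathcal E)$. The extra term $h\,\partial_h\Gamma$ in $\dot\psi_2$ contributes $O(\mathcal E)$.

For the covariance term, bound $\mathbf 1_{\mathcal G_{n+1}}$ by $\mathbf 1_{\mathcal G_n}\mathbf 1\{1/2\le\sigma^2\le2\}$. Condition on $X$, $\sigma$ and the first $n$ units, which leaves $b\sim N(0,I_n/D)$. On $\mathcal G_n$, the linear map from $z$ to $(\xi_1,\dots,\xi_n)$ has squared singular values in $[1/2,2]$. By Lemma S2, the posterior of $z$ therefore has Poincaré constant $4/\gamma$.

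The posterior density relative to $N(0,I_n)$ is at most $\gamma^{-n}$. Relative entropy with respect to this Gaussian is at least half the squared norm of the mean, so $|\langle z\rangle_n|^2\le2n\log(1/\gamma)$. Lemma S3 thus applies to $\psi_i$ divided by a constant multiple of $1+|X|$. Integrating, and using $\mathbb EX^4\le\Lambda$, gives $O(V_n+m/D^2)$. This proves (S3).

**STEP 3: A contracting recursion.** Let a superscript $[j]$ indicate that unit $j\le n+1$ takes the role of the last unit, with $\omega=\omega_j$. Then
$$\langle W\rangle_{n+1}=\frac1{\sqrt D}\sum_{j\le n+1}G_j\Big(\frac{p_1}{p_0}\Big)^{[j]},\qquad\langle|W|^2\rangle_{n+1}-D=\sum_{j\le n+1}\Big(\frac{p_2}{p_0}\Big)^{[j]}.\tag{S5}$$

To verify this, consider the prior integral
$$\log\mathbb E_W\prod_{j\le n+1}f(\omega_j\mid X_j,u_j\xi_j+x_j).$$
It is smooth near $u_j=1$, $x_j=0$, because $(\xi_j)$ has a nondegenerate Gaussian density. At that point, its derivatives in $x_j$ and $u_j$ are $(p_1/p_0)^{[j]}$ and $(p_2/p_0)^{[j]}$. Now set $u_j=u$ and $x_j=G_j^\top a/\sqrt D$, which replaces the prior by $N(a,u^2I_D)$. Differentiating this Gaussian density at $(a,u)=(0,1)$ gives the left sides of (S5). The chain rule gives the right sides.

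Differentiate (S5) in $\theta$. Use $\|\Sigma_{n+1}\|\le2$ for the first identity and the Cauchy–Schwarz inequality for the second. The units are exchangeable, $\mathcal G_{n+1}$ is symmetric, and $(n+1)/D\le\ell$. Therefore
$$V_{n+1}\lesssim\sum_\omega\sum_{i=1}^2\ell^i\,\mathbb E\big[\mathbf 1_{\mathcal G_{n+1}}\{\partial_\theta(p_i/p_0)\}^2\big].$$
Since $|\partial_\theta(p_i/p_0)|\lesssim|\dot p_i|+(1+|X|)|\dot p_0|$, inequality (S3) gives
$$V_{n+1}\le C(\mathcal E+m/D^2)+C\ell V_n .$$
When $C\ell\le1/2$, induction yields $V_n\lesssim\mathcal E+m/D^2$ for all $n\le m$.

**STEP 4: Fisher information.** The score of $P_\theta$ is the sum over $n<m$ of $\dot p_0/p_0$ evaluated at $\omega_{n+1}$. These terms are martingale differences, and each is $O(m)$ everywhere. By (S3) and Step 3, the Fisher information satisfies
$$I(\theta)\lesssim m(\mathcal E+m/D^2)+m^3e^{-c'D}\lesssim m\mathcal E+\ell^2 .$$
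The theorem follows from $\mathrm{TV}(P_0,P_1)\le\frac12\int_0^1\sqrt{I(\theta)}\,d\theta$. $\square$

## S4 Proof of Theorem 3 (Minimax Rates)

For the upper bounds, use the midpoints of the intervals in Theorem 1, together with $r_J(\delta)\asymp r_J(s)$ on $\Theta(s)$. If $s\le m^{-1/2}$, estimate $\Delta$ by zero. I now prove the lower bounds.

**STEP 1: Priors.** Define $u_c(\tau)=\sum_{c'\ne c}2/(\tau_c-\tau_{c'})-\tau_c$, and consider
$$\sum_c\tau_c\varphi(\tau_c),\qquad\sum_cu_c\varphi(\tau_c),\qquad\sum_c(1-\tau_cu_c)\varphi(\tau_c).\tag{S6}$$
These functions are real analytic on the connected set of increasing thresholds. None vanishes at $\tau_c=2K+c$, where $\tau_c>0>u_c$. Their product is therefore nonzero on a dense open set. Fix an interior point $\vartheta^\circ$ of $\mathcal K$ at which it is nonzero. The confusion matrices have positive entries there.

Put $D=d-1$. Given $\beta\in[s,3s/2]$ and $\vartheta$ near $\vartheta^\circ$, draw $W\sim N(0,I_D)$ and set $\nu=(\beta^2+|W|^2/D)^{1/2}$. Use the direction $v=(\beta,W/\sqrt D)/\nu$, the thresholds $\tau/\nu$, and the confusion matrices of $\vartheta$. Define
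$$\Psi_t^*=\sum_c\Phi\Big(\frac{t\beta-\tau_c}{\sqrt{1+\beta^2}}\Big),\qquad\Delta^*=\Psi_1^*-\Psi_0^* .$$
With probability at least $0.99$, $|W|^2/D=1+O(D^{-1/2})$. Note that $d\ge1/c_0$. For small $s_0$ and $c_0$, the parameter therefore lies in $\Theta(s)$ on this event, and
$$|\Psi_t-\Psi_t^*|\lesssim D^{-1/2},\qquad|\Delta-\Delta^*|\lesssim sD^{-1/2}.\tag{S7}$$

Let $X$ be the first coordinate of $Y$ and $G$ the remaining coordinates. The annotations follow the model of Theorem 2 with
$$f(\omega\mid x,\xi)=F_\vartheta(\omega\mid\beta x+\xi),$$
where $F_\vartheta(\omega\mid y)=\prod_jA^{(j)}_{\omega_j,c}$ for $\tau_c<y\le\tau_{c+1}$. Given $X$, the predictor $T$ is independent of everything else and has a fixed law. It does not affect total variation, and neither do unannotated units.

The smoothed function $\bar F_\vartheta(y)=\mathbb E_ZF_\vartheta(\cdot\mid y+Z)$ is an affine combination of the functions $\Phi(y-\tau_c)$. It has bounded derivatives in $(y,\vartheta)$, and
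$$\bar F_\vartheta^{(j)}(y)=\mathbb E_Z[F_\vartheta(\cdot\mid y+Z)\mathrm{He}_j(Z)],\qquad\bar F_\vartheta^{(j)}(0)=M_j .\tag{S8}$$

**STEP 2: Three paths.** I construct paths $(\beta_\eta,\vartheta_\eta)$, smooth for small $\eta\ge0$, that start at $(s,\vartheta^\circ)$. Along each path, the values of $f$ move by $O(\eta)$ and its jump locations move by $O(\eta(1+|x|))$. Thus $\alpha_*(x)\lesssim\eta(1+|x|)$ when Theorem 2 compares the points $0$ and $\eta$.

*Path A moves the thresholds.* Put $\beta_\eta=s$ and $\tau_\eta=\tau^\circ-\eta\mathbf 1$. Choose the confusion matrices so that $M_j$ is unchanged for $j<k_J$.

* For $J\ge3$, keep them fixed.
* For $J=2$, let $p^\circ$ and $p$ be the class probabilities under $\tau^\circ$ and $\tau_\eta$. Put $Q=I+(p^\circ-p)\mathbf 1^\top$ and
$$A^{(1)}=A^{\circ(1)}Q,\qquad A^{(2)}=A^{\circ(2)}\operatorname{diag}(p^\circ)Q^{-\top}\operatorname{diag}(p)^{-1}.$$
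The columns sum to one because $\mathbf 1^\top Q=\mathbf 1^\top$ and $Qp=p^\circ$. The matrix $M_0=A^{(1)}\operatorname{diag}(p)A^{(2)\top}$ is unchanged.
* For $J=1$, put $A=A^\circ H(\tau^\circ)H(\tau_\eta)^{-1}$. The columns sum to one because $\mathbf 1^\top H(\tau)$ does not depend on $\tau$.

By (S8) and Taylor's theorem, $\alpha_j(x)\lesssim\eta|sx|^{k_J-j}$ for $j<k_J$. Theorem 2 with $k=k_J$ gives
$$\mathrm{TV}^2\lesssim m\eta^2(s^2+\ell)^{k_J}+\ell^2.\tag{S9}$$

*Path B rescales the group difference when $J=1$.* Put $\rho=1+\eta$ and $\beta_\eta=\rho s$. With $q=\prod_c(x-\tau_c^\circ)$, let $\rho\tau_\eta$ be the ordered roots of $E_{1-\rho^2}\,q$. For small $\eta$ they are real, simple and smooth in $\eta$. Differentiating at zero gives
$$\partial_\eta\tau_{\eta,c}\big|_{\eta=0}=\frac{q''(\tau_c^\circ)}{q'(\tau_c^\circ)}-\tau_c^\circ=u_c(\tau^\circ).$$
Set
$$A_\eta=A^\circ H(\tau^\circ)\operatorname{diag}(1,\rho^{-1},\dots,\rho^{-(K-1)})H(\tau_\eta)^{-1}.$$
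Its columns sum to one, and $\rho^jM_j(\vartheta_\eta)=M_j(\vartheta^\circ)$ for $j<K$.

This equality also holds for $j=K$. To see this, form the maps $\mathcal L,\mathcal L'$ in (S1) from $\vartheta^\circ,\vartheta_\eta$. They agree on polynomials of degree at most $K-2$, and both vanish on $q$. They therefore agree on $\mathrm{He}_{K-1}$.

Consequently, $\bar F_{\vartheta_\eta}(\rho y)-\bar F_{\vartheta^\circ}(y)$ and its first $K$ derivatives vanish at zero. Its next derivative is $O(\eta(1+|y|))$. Hence $\alpha_0(x)\lesssim\eta|sx|^{K+1}(1+|x|)$, and Theorem 2 with $k=1$ gives
$$\mathrm{TV}^2\lesssim m\eta^2(s^{2K+2}+\ell)+\ell^2.\tag{S10}$$

*Path C moves only $\beta$.* Put $\beta_\eta=s+\eta$ with $\eta\le s/2$, and keep $\vartheta^\circ$ fixed. Theorem 2 with $k=0$ gives
$$\mathrm{TV}^2\lesssim m\eta^2+\ell^2.\tag{S11}$$

**STEP 3: Separation of the targets.** On Paths A and B, both $\Psi_t^*$ and $\Delta^*/s$ extend to smooth functions of $(s,\eta)$ near $(0,0)$. Their $\eta$-derivatives at that point are as follows, with $\tau=\tau^\circ$.

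| | $\Psi_t^*$ | $\Delta^*/s$ |
|---|---|---|
| Path A | $\sum_c\varphi(\tau_c)$ | $\sum_c\tau_c\varphi(\tau_c)$ |
| Path B | $-\sum_cu_c\varphi(\tau_c)$ | $\sum_c(1-\tau_cu_c)\varphi(\tau_c)$ |

All four are nonzero by the choice of $\vartheta^\circ$. For small $s_0$ and $\eta$, these paths therefore move $\Psi_t^*$ by $\gtrsim\eta$ and $\Delta^*$ by $\gtrsim s\eta$. Path C moves $\Delta^*$ by $\gtrsim\eta$, because $\partial_\beta\Delta^*=\sum_c\varphi(\tau_c^\circ)>0$ at $\beta=0$.

**STEP 4: Reduction to testing.** For $k\ge1$, one has $m\ell^k\lesssim1+m\lambda^k$. Indeed, $\ell\lesssim\lambda$ if $m\ge\sqrt D$, and $m\ell\le2$ otherwise. Choose
$$\eta_A=\frac{c_1}{\sqrt{1+m(s^2+\lambda)^{k_J}}},\qquad\eta_B=\frac{c_1}{\sqrt{1+m(s^{2K+2}+\lambda)}},\qquad\eta_C=c_1\min\{s,m^{-1/2}\}.$$
For small $c_1$ and $c_0$, inequalities (S9)–(S11) give $\mathrm{TV}\le1/2$ on each path.

Also, $\eta_A,\eta_B\gtrsim c_1m^{-1/2}$ and $\eta_C\ge c_1sm^{-1/2}$. Decreasing $c_0$ after fixing $c_1$ makes the errors in (S7) at most one eighth of the corresponding separation in Step 3. The claim for $\Delta$ is trivial when $s=0$, so each separation can be taken to be positive.

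Suppose an estimator were within one quarter of the separation with probability $0.95$ throughout $\Theta(s)$. Choosing the endpoint whose starred target is nearer to the estimate would give a test with both error probabilities at most $0.06$. This would force $\mathrm{TV}\ge0.88$, a contradiction.

Finally, $r_1(s)\asymp\max\{\eta_A,\eta_B\}$, and $r_J(s)\asymp\eta_A$ for $J\ge2$. Paths A and B thus give the lower bounds $r_J(s)$ for $\Psi_t$ and $s\,r_J(s)$ for $\Delta$. Path C gives the remaining term. $\square$

## S5 Proof of Corollary 1 (The Value of Each Coder)

The function $r_J$ is nonincreasing. The rate for $\Psi_t$ follows from Theorem 1 and from Theorem 3 at $s=0$.

For $J\ge2$ and $s\le1$, one has $s\,r_J(s)\le m^{-1/2}$. The rate for $\Delta$ follows from Theorem 1 and from Theorem 3 at $s=s_0$.

For $J=1$,
$$r_1(s)\asymp(1+m\lambda+ms^{2K+2})^{-1/2}+(1+m\lambda^K+ms^{2K})^{-1/2}.$$
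For $a\ge1$ and $1\le B\le2m$, splitting at $s=(B/m)^{1/(2a)}$ shows that
$$\sup_{s\ge0}\frac s{\sqrt{B+ms^{2a}}}\le m^{-\frac1{2a}}B^{-\frac{a-1}{2a}}.$$
The right side is $\gtrsim m^{-1/2}$, and it is attained up to a constant at $s=s_0(B/2m)^{1/(2a)}\le s_0$. Apply Theorems 1 and 3 with $(a,B)=(K+1,\,1+m\lambda)$ and $(a,B)=(K,\,1+m\lambda^K)$. $\square$
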